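# A Sharp Horizon for Temporal Generalization Estimation in Densifying Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) is often validated on a sparse graph and then used on a denser one. We ask how far ahead its loss can be estimated from the early graph. We consider latent-variable graphs with a bounded kernel and arbitrary networks of fixed depth $r$. The estimator receives a snapshot with $n$ nodes, $m\to\infty$ labels and expected degrees at most $d=n^{o(1)}$. Define $H>d$ by

$$H^{r-1}\big(H\log(H/d)-H+d\big)=\log m .$$

If $d^r=o(\log m)$, an explicit estimator is consistent for every bounded loss until the degree reaches $(1-\varepsilon)H$. From degree $(1+\varepsilon)H$ on, for a kernel bound depending only on $\varepsilon$ and $r$, no estimator can in general distinguish a future error rate near $0$ from one near $1$. Exact knowledge of the law of the unlabeled graph does not change this. For constant $d$ the horizon is $H\sim(r\log m/\log\log m)^{1/r}$. When $d^r\gg\log m$, densification by any fixed factor greater than one is already beyond it.

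## 1 Introduction

Evolving graphs tend to become denser, and this changes the neighborhoods on which a deployed GNN operates. Lu et al. (2024) posed the problem of estimating the resulting loss without new labels. They proved that the representations of a one-layer GCN must drift, and proposed SMART, an estimator adapted by self-supervised graph reconstruction. Densification is pronounced in their data: the Penn graph goes from about 9 to about 64 edges per node.

Their work leaves open how long the labels collected before deployment remain informative. Drift alone does not answer this, since a changing loss may still be predictable. Transferability bounds control Lipschitz losses when the early graph already has large degree, but do not by themselves control classification error. Impossibility results for arbitrary distribution shift let the population change. Here the population, the labels and the relative linking preferences stay fixed, and only the size and density grow.

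We study estimation from the labeled snapshot in this setting. The depth $r$ is fixed, the kernel is bounded, and $d=n^{o(1)}$. The contributions are as follows.

- Beyond degree $(1+\varepsilon)H$, the worst-case error of every estimator is asymptotically at least $1/2$. This holds for block models with a constant kernel bound $B(\varepsilon,r)$ and a ReLU network of size polynomial in $H$, even when the unlabeled law is known. (see Section 2.3)
- When $d^r=o(\log m)$, a signed count of trees estimates any bounded loss up to degree $(1-\varepsilon)H$. It needs no smoothness of the kernel or the network. (see Section 3)
- As $D/d\to\infty$, reaching degree $D$ therefore takes $(D/d)^{(1+o(1))D^r}$ labels in the worst case over bounded kernels. This cost disappears if the labeled nodes grow like all other nodes and their new neighborhoods are observed. (see Section 4)

## 2 Preliminary

### 2.1 Notations

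**Graph.** A model $P$ consists of a probability space of types $(\Omega,\mu)$, a symmetric measurable kernel $W\ge0$, a feature map and a label map. In $\mathcal G(N,D)$, nodes $1,\dots,N$ have independent hidden types $\xi_v\sim\mu$, features $x_v=x(\xi_v)$ and labels $y_v=y(\xi_v)$. Given the types, each pair $uv$ is an edge independently with probability $DW(\xi_u,\xi_v)/N$. Noise in features and labels can be included in the type.

**Graph Evolution Process.** The snapshot has law $\mathcal G(n,d)$ and the future graph has law $\mathcal G(N,D)$, under the same model. The future graph may be a continuation of the snapshot: if $D/N\ge d/n$, sharing the types and one uniform variable per pair makes the snapshot a subgraph of it. It may also be an independent new cohort. Both theorems hold in either case.

**Network and Loss.** The loss of a depth-$r$ network at $v$ is a function $f(v)\in[0,1]$ of $y_v$ and of the radius-$r$ ball around $v$ with its features. We allow every measurable, isomorphism-invariant such function, including the 0–1 loss. The future loss is $L=N^{-1}\sum_v f(v)$, evaluated in the future graph.

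**Poisson Tree.** In $\mathcal T_D$ the root has type drawn from $\mu$. The children of a vertex of type $\xi$ form a Poisson process of intensity $DW(\xi,\cdot)\mu$. The tree stops at depth $r$. Write $L_f(D)=\mathbb E f(\mathcal T_D)$.

### 2.2 Problem Formulation

An estimator knows $f,d,D,N$. It sees the snapshot, all its features, and the labels of nodes $1,\dots,m$.

**Assumption 1 (Bounded Kernel).** The model belongs to the class $\mathcal P_B$ defined by
$$W\le B,\qquad \theta(\xi):=\int W(\xi,\xi')\,\mu(d\xi')\le1\quad\text{for all }\xi .$$
The constants $r\ge1$, $B\ge1$ and $\varepsilon\in(0,1)$ are fixed. Limits are taken with $m\to\infty$, $m\le n\le N$, $1\le d=n^{o(1)}$ and $d\le D\le N/B$.

**Remark 1.** Thus $d$ and $D$ bound the expected degrees. We call a model *regular* if $\theta\equiv1$.

The minimax error is
$$\mathcal E_B(D)=\sup_f\ \inf_{\hat L}\ \sup_{P\in\mathcal P_B}\mathbb E_P|\hat L-L| .$$
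A constant guess gives $\mathcal E_B(D)\le1/2$. Let
$$\kappa_d(D)=D\log(D/d)-D+d ,$$
the Kullback–Leibler divergence of $\mathrm{Poisson}(D)$ from $\mathrm{Poisson}(d)$. The *horizon* is the unique $H>d$ with
$$H^{r-1}\kappa_d(H)=\log m. \tag{1}$$
We have $H^r\log H\ge\log m$ and $H\le\max(e^2d,\log m)$. Hence $H\to\infty$ and $H=n^{o(1)}$.

### 2.3 Unavoidable Estimation Failure Beyond the Horizon

**Theorem 1.** *There is a constant $B=B(\varepsilon,r)$ with the following property. Under Assumption 1, for all large $m$, there are two regular block models $P_0,P_1\in\mathcal P_B$ with binary labels, and one depth-$r$ network, such that:*

1. *The models have the same types, kernel and features.*
2. *Their labeled snapshots have total variation distance $o(1)$.*
3. *Uniformly over $D\ge(1+\varepsilon)H$, the expected future error rate of the network is $o(1)$ under $P_0$ and $1-o(1)$ under $P_1$.*

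*The network uses sum aggregation and ReLU updates of size polynomial in $H$. In particular, $\mathcal E_B(D)\to1/2$ whenever $D\ge(1+\varepsilon)H$.*

**Remark 2.** The proof is in Appendix B, and it allows every node of the snapshot to be labeled. By item 1, the estimator may also be given the kernel, the feature law, and any unlabeled graphs independent of the snapshot. These may include the future graph itself when it is a new cohort. No self-supervised objective on such data extends the worst-case horizon.

A Lipschitz constraint on the layers does not help either. Rescaling the hidden states makes every update 1-Lipschitz and changes no predicted class.

## 3 Methodology

### 3.1 A Naive Way: Reweighting Labeled Neighborhoods

In a regular model, the likelihood ratio of $\mathcal T_D$ to $\mathcal T_d$ is
$$\rho=\prod_{v:\ \mathrm{depth}(v)<r}(D/d)^{c_v}e^{-(D-d)},$$
where $c_v$ is the number of children of $v$. Let $\hat L_{\rm rw}$ be the average over labeled nodes of $f\rho\,\mathbf 1\{\rho\le m^{1-\varepsilon/2}\}$. A ball that is not a tree contributes zero.

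In a general model, the last factor of $\rho$ becomes $e^{-(D-d)\theta(\xi_v)}$. It depends on the hidden types, so the weights cannot be computed.

### 3.2 Estimation by Signed Tree Counts

We avoid these weights by generating $\mathcal T_D$ in two stages. First draw a depth-$r$ *skeleton* $\tau$ with $\mathrm{Poisson}(D)$ offspring. Keep its root and give it a type drawn from $\mu$. Each child of a kept vertex of type $\xi$ is kept, with type in $d\xi'$, with probability $W(\xi,\xi')\mu(d\xi')$. It is deleted with the remaining probability $1-\theta(\xi)$. By Poisson thinning, the kept tree is $\mathcal T_D$.

For a rooted tree $T$ and a $[0,1]$-valued function $g$ of its features and root label, define
$$t(T,g)=\int g\prod_{uv\in E(T)}W(\xi_u,\xi_v)\ d\mu^{\otimes V(T)} .$$
For a subtree $\sigma\subseteq\tau$ containing the root, let $\partial\sigma$ be the set of edges leaving it. Let $f_\sigma$ be the loss evaluated on $\sigma$. Write each deletion probability as $\int(1-W)\,d\mu$ and expand the product. This gives
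$$\mathbb E[f(\mathcal T_D)\mid\tau]=\sum_{\sigma\subseteq\tau}\ \sum_{F\subseteq\partial\sigma}(-1)^{|F|}\,t(\sigma\cup F,f_\sigma). \tag{2}$$

The law of $\tau$ is known. If $T$ has $s$ edges, then $t(T,g)$ has the unbiased estimator
$$\hat t(T,g)=\frac{(n/d)^s}{m\,(n-1)_s}\sum_{\phi}g\big(x_\phi,y_{\phi(\mathrm{root})}\big)\,\mathbf 1\{\phi(T)\text{ lies in the snapshot}\}. \tag{3}$$
Here $(n-1)_s$ is a falling factorial, and $\phi$ ranges over injections $V(T)\to[n]$ that send the root into $[m]$. The estimator $\hat L_{\rm tree}$ substitutes (3) into (2) and averages over skeletons of bounded degree, as specified in Appendix A.

**Theorem 2.** *Let Assumption 1 hold, with any fixed $B$, and let $D\le(1-\varepsilon)H$.*

*(a) If $d^r=o(\log m)$, then $\mathbb E|\hat L_{\rm tree}-L|\to0$ uniformly over $f$ and $P\in\mathcal P_B$.*

*(b) If $m\le\sqrt n$, then $\mathbb E|\hat L_{\rm rw}-L|\to0$ uniformly over $f$ and regular $P\in\mathcal P_B$.*

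**Remark 3.** The proof is in Appendix C. The left side of (1) is, to first order, the divergence between future and present neighborhoods in a regular model. Part (b) therefore follows the importance sampling principle of Chatterjee and Diaconis (2018). Part (a) reaches the same horizon without knowing the weights, and Theorem 1 shows that no method goes further.

## 4 A Closer Look at the Horizon

The results of this section are proved in Appendix D, under Assumption 1. Statements of consistency hold for every fixed $B$. Statements of impossibility hold for a sufficiently large constant $B$, depending on $\varepsilon$ and $r$.

**Corollary 1.**

1. *For constant $d$, $H\sim(r\log m/\log\log m)^{1/r}$. The error $\mathcal E_B(D)$ tends to $0$ for $D\le(1-\varepsilon)H$ and to $1/2$ for $D\ge(1+\varepsilon)H$.*
2. *Suppose $D/d\to\infty$. Then $\mathcal E_B(D)\to0$ if $\log m\ge(1+\varepsilon)D^r\log(D/d)$, and $\mathcal E_B(D)\to1/2$ if $\log m\le(1-\varepsilon)D^r\log(D/d)$.*
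3. *If $d^r/\log m\to\infty$, then $\mathcal E_B(D)\to1/2$ for $D\ge(1+\varepsilon)d$.*

**Remark 4.** In the remaining window $d^r\asymp\log m$, Theorem 1 limits the horizon to a constant multiple of $d$. Theorem 2(b) matches that constant for regular models with $m\le\sqrt n$. We do not determine it for irregular models.

**Does a Better Choice of Network Help?** The same threshold governs selecting a network for the future graph.

**Corollary 2.** *Let $d^r=o(\log m)$, $m\le n^{1/3}$ and $D\le(1-\varepsilon)H$. Given a finite family $\mathcal F$ of depth-$r$ losses with $\log|\mathcal F|\le m^{o(1)}$, one can use the snapshot to select $\hat f\in\mathcal F$ with*
$$L_{\hat f}(D)\le\min_{f\in\mathcal F}L_f(D)+o(1)$$
*with probability tending to one.*

*For $D\ge(1+\varepsilon)H$, every classifier learned from the snapshot has expected error at least $1/2-o(1)$ on a new cohort, under one of the two models of Theorem 1.*

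**Which Post-deployment Data Help?** The new edges around the old labeled nodes are enough.

**Proposition 1.** *Suppose the future graph is an observed continuation of the snapshot, as in Section 2.1. Let $\hat L$ be the average loss of nodes $1,\dots,m$, recomputed in the future graph with their old labels. Then $\mathbb E(\hat L-L)^2\le1/(4m)$ for every $D$.*

## 5 Conclusions

For fixed depth, bounded kernels and $d^r=o(\log m)$, estimation from a labeled snapshot has a sharp horizon, at which the minimax error jumps from $0$ to $1/2$. The horizon depends on the number of labels and is unaffected by independent unlabeled data. These are worst-case statements, and they are compatible with the empirical success of SMART on particular datasets. Growing depth and the irregular case of Remark 4 remain open.

## Appendix A. Algorithm

**Algorithm 1: Signed tree counts.**

1. Compute $H$ from (1) and set $\Delta=\lfloor(1-\varepsilon/2)H\rfloor$.
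2. List the ordered skeletons $\tau$ of depth at most $r$ in which every vertex has at most $\Delta$ children. Their probabilities are $p_D(\tau)=\prod_{\mathrm{depth}(v)<r}e^{-D}D^{c_v}/c_v!$.
3. Return
$$\hat L_{\rm tree}=\sum_\tau p_D(\tau)\sum_{\sigma\subseteq\tau}\sum_{F\subseteq\partial\sigma}(-1)^{|F|}\,\hat t(\sigma\cup F,f_\sigma).$$

## Appendix B. Proof for Theorem 1

Constants in the proofs may depend on $r,\varepsilon,B$. We start with a standard coupling (cf. Bollobás et al., 2007).

**Lemma 1.** *The radius-$r$ balls of $k$ given nodes of $\mathcal G(N,D)$ can be coupled to equal $k$ independent copies of $\mathcal T_D$, except with probability $O(k^2D^{2r+1}/N)$.*

*Proof.* Generate candidate edges with probability $p=BD/N$, independently of the types, and then keep each with probability $W/B$. Explore the candidate graph from the $k$ nodes.

When $V$ vertices have been discovered, the next step finds an extra edge to one of them with probability at most $Vp$. Its number of new neighbors is within total variation $(V+1)p$ of $\mathrm{Poisson}(BD)$. The coupling to $k$ Galton–Watson trees therefore fails with probability at most $3p\,\mathbb EZ^2$, where $Z$ is their total size. We have $\mathbb EZ^2=O(k^2D^{2r})$. Assigning types and thinning gives the claim. ∎

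### B.1 The models

Each node will hold $r$ secrets. Its $k$-th secret can be recovered from the $(k-1)$-th secrets of sufficiently many neighbors, and its label is one bit of the last secret. Set
$$q=\lceil10/\varepsilon\rceil,\qquad K=\lceil(1+1/q)H\rceil,\qquad Q=qK,$$
and for $1\le k\le r$ set
$$\ell_k=2q^{r+2-k},\qquad b_k=(1+2/q)K\ell_k .$$

**Lemma 2.** *For large $K$ there are linear maps, indexed by $a\in[Q]$,*
$$R^k(a):\mathbb F_2^{b_k}\to\mathbb F_2^{\ell_k}\quad(1\le k\le r),\qquad S^{k+1}(a):\mathbb F_2^{b_k}\to\mathbb F_2^{\ell_{k+1}}\quad(1\le k<r),$$
*and a linear form $z$ on $\mathbb F_2^{b_r}$, such that for every $A\subseteq[Q]$:*

- *(Freedom) If $|A|\le K$, the map $(R^k(a),S^{k+1}(a))_{a\in A}$ is onto for each $k<r$, and so is $((R^r(a))_{a\in A},z)$.*
- *(Recovery) If $|A|\ge(1+3/q)K$, the map $(R^k(a))_{a\in A}$ is injective for each $k$.*

*Proof.* Choose all matrix entries independently and uniformly. A random $u\times b$ binary matrix fails to have full rank with probability at most $2^{-|u-b|}$.

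In the first case $u\le(1+1/q)K\ell_k$, and in the second $u\ge(1+3/q)K\ell_k$. In both, $|u-b_k|\ge K\ell_k/q\ge2Q$. The total failure probability is at most $r2^Q4^{-Q}<1$. ∎

The type of a node $v$ consists of an index $a_v\in[Q]$, a vector $w_v^0\in\mathbb F_2^{\ell_1}$, and secrets $w_v^k\in\mathbb F_2^{b_k}$ for $1\le k\le r$. All are independent and uniform. The feature is $(a_v,w_v^0)$, encoded in bits.

Call a pair $(v,a)$ a *port*. It carries the vectors
$$R_v(a)=\big(R^1(a)w_v^1,\dots,R^r(a)w_v^r\big),$$
$$S_v(a)=\big(w_v^0,\ S^2(a)w_v^1,\dots,S^r(a)w_v^{r-1}\big).$$
Nodes $u,v$ are *compatible* if
$$R_u(a_v)=S_v(a_u)\quad\text{and}\quad R_v(a_u)=S_u(a_v). \tag{4}$$
We say that the pair $uv$ *uses* the ports $(u,a_v)$ and $(v,a_u)$.

Let $B=4^{\ell_1+\dots+\ell_r}$, which depends only on $\varepsilon$ and $r$. Let $W=B$ on compatible pairs and $W=0$ otherwise. Write $z_v=z(w_v^r)$. The label is $z_v$ under $P_0$ and $1-z_v$ under $P_1$.

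By Freedom, $(R_v(a),S_v(a))$ is uniform for each $a$. A random type with any prescribed index is therefore compatible with any given type with probability exactly $1/B$. Both models are regular, and item 1 holds.

### B.2 The network

Initially every node knows $w^0$. In round $k$, each node $v$ that knows $w_v^{k-1}$ broadcasts the indicator vector of the set
$$\{(a_v,\ a,\ k\text{-th component of }S_v(a)):a\in[Q]\}.$$
Other nodes broadcast zero.

By (4), the sum of the messages arriving at $u$ reveals $R^k(a_v)w_u^k$ for each broadcasting neighbor $v$. If these neighbors have at least $(1+3/q)K$ distinct indices, $u$ computes $w_u^k$ by Recovery. After round $r$, it outputs $z_u$ if it knows $w^r_u$, and $0$ otherwise.

Messages have $O(Q^2)$ coordinates. The map $s\mapsto s-\mathrm{ReLU}(s-1)$ turns nonnegative integer counts into bits. The rest of an update, including Gaussian elimination, is a Boolean circuit of size polynomial in $Q$, and hence a ReLU network of such size.

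A recovered secret is always correct, and adding edges cannot prevent recovery. It therefore suffices to consider $D_0=(1+10/q)H$. By Lemma 1 we may work in $\mathcal T_{D_0}$. There, each vertex of depth less than $r$ has independent $\mathrm{Poisson}(D_0/Q)$ numbers of children of each index, whatever its type.

Let $p_k$ be the probability of recovering $w^k$ from $k$ generations of descendants alone, so that $p_0=1$. The number of indices available in round $k$ is $\mathrm{Binomial}(Q,1-e^{-p_{k-1}D_0/Q})$. If $p_{k-1}\to1$, its mean is at least
$$(1-o(1))\,D_0\Big(1-\frac{D_0}{2Q}\Big)\ge(1-o(1))\Big(1+\frac{10}q\Big)\Big(1-\frac1q\Big)H .$$
Since $q\ge10$, we have $(1+10/q)(1-1/q)>(1+3/q)(1+1/q)$. Binomial concentration gives $p_k\to1$. By induction $p_r\to1$, which proves item 3.

### B.3 The snapshot around one node

Fix a node $i$ of the snapshot. We build a tree rooted at $i$, using only the edges and the indices. The root has *rank* $0$. Process the discovered vertices of rank less than $r$ in order of discovery. When a vertex is processed, its undiscovered neighbors become its children.

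Children of the root have rank $1$. For any other vertex $v$, its *entry port* is the port of $v$ used by the edge to its parent. A child attached through the entry port has the same rank as $v$. Every other child has the next rank.

Let $I$ be the set of vertices of rank less than $r$. All their neighbors are discovered. Working up from the leaves, call a non-root vertex *stiff* if at least one of the following holds:

- it has rank $r$;
- it has a stiff child of its own rank;
- it has at least $K$ stiff children of the next rank.

**Lemma 3.** *Except with probability $o(1/m)$, all of the following hold.*

1. *For every type $\xi$ and index $a$, the number of nodes of index $a$ compatible with $\xi$ is $(1\pm n^{-1/3})\,n/(BQ)$.*
2. *The tree has at most $\Lambda=2(Q\log^2n)^r=n^{o(1)}$ vertices.*
3. *At most one edge meeting $I$ is not a tree edge.*
4. *The root has fewer than $K-8$ stiff children.*

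*Proof.* **Part 1.** There are $e^{O(K)}$ pairs $(\xi,a)$, and $K,Q=n^{o(1)}$. Chernoff's bound gives part 1 with failure probability $n^{-\omega(1)}$.

Condition on types satisfying part 1. The edges are now independent. Put $d'=d(1+n^{-1/3})$. Every node has expected degree at most $d'$, and every port is used by at most $d'/Q\le1/2$ edges in expectation.

**Part 2.** Regard each edge as joining the two ports it uses. When a component of this port graph is explored, each step adds a sum of independent Bernoulli variables of mean at most $1/2$. The component thus exceeds size $s$ with probability at most $e^{-cs}$. With failure probability $n^{-\omega(1)}$, all components have size at most $\log^2n$.

The entry port of a vertex of rank $j+1$ lies in the component of a port of some vertex of rank $j$. So there are at most $(Q\log^2n)^j$ vertices of rank $j$.

**Part 3.** The exploration only queries pairs with an undiscovered endpoint. Non-tree edges meeting $I$ are therefore among the unqueried pairs of discovered vertices. Given a tree with at most $\Lambda$ vertices, two such edges occur with probability at most $(\Lambda^2Bd/n)^2=n^{-2+o(1)}$.

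**Part 4.** Put $K'=K-8$ and $M=(K')^{r-1}$. From a stiff vertex of rank less than $r$, we can follow stiff children of the same rank until we reach a vertex with at least $K$ stiff children of the next rank.

So if part 4 fails, the tree contains a subdivision of the complete $K'$-ary tree of height $r-1$, rooted at $i$, whose $M$ leaves each have at least $K'$ children. For $r=1$ this subdivision is just the root. Along each subdivided edge $v_0,v_1,\dots,v_l$ we have $a_{v_{j+1}}=a_{v_{j-1}}$ for $0<j<l$.

From a given starting vertex, the probabilities of all such paths sum to at most
$$\sum_{l\ge1}d'(d'/Q)^{l-1}\le2d' .$$
There are at most $2K^{r-1}$ subdivided edges. The expected number of subdivisions is thus $\exp(O(K^{r-1}\log K))$.

Given one subdivision, the number of other edges meeting its leaves is a sum of independent Bernoulli variables with mean at most $Md'$. Since $K'>d'$, it reaches $MK'$ with probability at most $\exp(-M\kappa_{d'}(K'))$.

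We have $\kappa_{d'}(K')\ge\kappa_d(K)-8\log K-Kn^{-1/3}$ and $\kappa_d(K)\le K\log K$. Hence part 4 fails with probability at most
$$\exp\big(-K^{r-1}\kappa_d(K)+o(H^r)\big).$$
Finally, because $H>d$,
$$\kappa_d(K)-\kappa_d(H)=\int_H^K\log(s/d)\,ds\ge\int_H^K\log(s/H)\,ds\ge cH .$$
By (1), the failure probability is at most $m^{-1}\exp(-cH^r+o(H^r))=o(1/m)$. ∎

### B.4 Flipping one label

A *shift* adds fixed vectors $\delta_v^k$ to the secrets $w_v^k$, for $v\in I$ and $1\le k\le r$. By linearity, it changes each port value by an amount that does not depend on the secrets. A shift *respects* a pair if it changes the two sides of each equation in (4) equally. Such a shift preserves both compatibility and incompatibility of that pair.

**Lemma 4.** *Suppose parts 3 and 4 of Lemma 3 hold. For any set of at most three pairs of nodes, there is a shift that respects these pairs and all edges, flips $z_i$, and changes no other $z_v$.*

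*Proof.* Call the given pairs and the possible non-tree edge meeting $I$ *special*. They have at most eight endpoints, counted with multiplicity. Block a port of the root if any of the following holds:

- it leads to a stiff child;
- it leads to a child whose subtree contains an endpoint of a special pair;
- it is used by a special pair.

At most $K$ ports are blocked. By Freedom, choose $\delta_i^r$ so that it flips $z_i$ and changes no blocked port. Set the other $\delta_i^k$ to zero. Give zero shift to every subtree below a blocked port. Neither port used by a special pair changes, so all special pairs are respected.

Continue down the remaining subtrees, giving zero shift to every stiff vertex and its descendants. At a non-stiff vertex $v$ of rank $j$, necessarily $1\le j<r$, respecting the parent edge dictates the change at the entry port. We maintain the invariant that components $1,\dots,r-j$ of this change vanish, in both $R_v$ and $S_v$. It holds for children of the root.

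Set $\delta_v^k=0$ for $k<r-j$. This is consistent with the invariant, as is the fact that $w_v^0$ cannot change. For $k\ge r-j$, use Freedom to choose $\delta_v^k$ so that:

- the entry port changes as dictated;
- ports leading to stiff children do not change;
- $z_v$ does not change.

This is possible because $v$ has at most $K-1$ stiff children, and none is attached through its entry port.

For a child of the same rank, the dictated change is that of $v$'s entry port with $R$ and $S$ exchanged, so the invariant persists. At every port of $v$, components $1,\dots,r-j-1$ are unchanged. This is the invariant for a child of rank $j+1$.

Vertices of rank $r$ are stiff, so the shift is supported on $I$. It respects every tree edge by construction, and it does not affect edges that miss $I$. ∎

### B.5 Absent edges and the end of the proof

Absent edges also carry information about the secrets. The three spare pairs in Lemma 4 let us cancel this information to third order.

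Let $\mathcal H_i$ be generated by the snapshot's edges and features, the types outside $I$, and all $z_v$ with $v\ne i$. The set $I$ is determined by the edges and features. Given $\mathcal H_i$, the vector $w$ of secrets in $I$ therefore has probability proportional to
$$\mathbf 1\{w\in\mathcal V\}\,(1-Bd/n)^{\Gamma(w)} .$$
Here $\mathcal V$ is the affine space on which every edge is compatible and the revealed $z_v$ have their observed values. The exponent $\Gamma(w)$ counts the compatible non-adjacent pairs meeting $I$.

Suppose the conclusions of Lemma 3 hold. Part 1 applies to every possible type, and at most $\Lambda$ vertices are discovered. So, uniformly in $w$,
$$\Gamma(w)=|I|\,n/B+O(\Lambda n^{2/3}+\Lambda^2).$$
The weight on $\mathcal V$ is thus proportional to $e^{\psi(w)}$, where
$$\psi(w)=\big(\Gamma(w)-|I|n/B\big)\log(1-Bd/n),\qquad \max_w|\psi(w)|\le n^{-1/3+o(1)} .$$

The polynomial $1+\psi+\psi^2/2+\psi^3/6$ is a linear combination of indicators that at most three specified pairs are compatible. For each such indicator, Lemma 4 gives a bijection of $\mathcal V$ that preserves the indicator and flips $z_i$. Hence
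$$\sum_{w\in\mathcal V}(-1)^{z_i}\big(1+\psi+\psi^2/2+\psi^3/6\big)=0 .$$
The Taylor remainder is at most $n^{-4/3+o(1)}$, and $e^\psi=1+o(1)$. On the event of Lemma 3 we conclude that
$$\big|\mathbb E[(-1)^{z_i}\mid\mathcal H_i]\big|\le n^{-4/3+o(1)} .$$
Off that event the left side is at most $1$. Since $m\le n$, its expectation is $o(1/m)$, uniformly in $i$.

By Jensen's inequality, the same bound on the expectation holds if we condition only on the edges, the features and $z_1,\dots,z_{i-1}$. Now replace $z_m,z_{m-1},\dots,z_1$, one at a time, by independent fair bits. Each replacement costs $o(1/m)$ in total variation.

Under $P_0$ the labeled snapshot is therefore within $o(1)$ of a snapshot with independent fair labels. Complementing the labels gives the same statement under $P_1$. This proves item 2.

For any estimator, which we may clip to $[0,1]$, items 2 and 3 give
$$\mathbb E_0|\hat L-L|+\mathbb E_1|\hat L-L|\ge\mathbb E_0\hat L+1-\mathbb E_1\hat L-o(1)\ge1-o(1).$$
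Thus $\mathcal E_B(D)\to1/2$. ∎

## Appendix C. Proof for Theorem 2

Lemma 1 with $k=1,2$ gives $\mathbb E|L-L_f(D)|\to0$, because $D\le H=n^{o(1)}$. It suffices to estimate $L_f(D)$.

### C.1 Part (a)

By (1), the hypothesis $d^r=o(\log m)$ forces $H/d\to\infty$. Therefore
$$H^r\log(H/d)=(1+o(1))\log m,\qquad H^r=o(\log m). \tag{5}$$

**Bias.** By (2) and (3), the bias is at most the probability that some skeleton vertex has more than $\Delta$ children. Since $D\le(1-\varepsilon)H$, this is at most $rH^{r-1}e^{-cH}=o(1)$.

**Variance.** Every tree $T$ in Algorithm 1 has maximum degree at most $\Delta+1\le H$. Its number of edges $s$ satisfies
$$s\le s_*:=\Delta+\dots+\Delta^r\le(1-\varepsilon/2+o(1))H^r .$$
Terms of (3) with disjoint images are independent. All terms are nonnegative, so the covariance of two overlapping terms is at most the expectation of their product.

For an overlapping pair $\phi,\phi'$, define
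$$U=\{u:\phi'(u)\in\phi(V(T))\},\qquad \iota=\phi^{-1}\circ\phi':U\to V(T).$$
Let $F$ be the set of edges of $T$ inside $U$ that $\iota$ maps to edges of $T$. Suppose the forest $(U,F)$ has $j$ edges and $h\ge1$ components, so that $|U|=j+h$. We count as follows.

- There are at most $2^{2s+1}$ choices of $(U,F)$.
- Given $(U,F)$, there are at most $(s+1)^hH^j$ choices of $\iota$. Choose the image of one vertex in each component, and then follow the edges.
- Given $\iota$, there are at most $m(n-1)_s\,n^{s+1-j-h}$ pairs $\phi,\phi'$.
- The two images contain $2s-j$ distinct edges, which are all present with probability at most $(Bd/n)^{2s-j}$.

Since $s=o(\log n)$, we have $(n-1)_s\ge n^s/2$. After normalization, one choice of $(U,F)$ contributes at most
$$\frac{2B^{2s}}m\Big(\frac Hd\Big)^j(s+1)^hn^{1-h}\le\frac{2(s+1)B^{2s}}m\Big(\frac Hd\Big)^{s}.$$
So $\operatorname{Var}\hat t(T,g)\le C^{s_*}(H/d)^{s_*}/m$.

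Formula (2) has at most $3^{s_*}$ terms, and the skeleton probabilities sum to at most one. The triangle inequality in $L^2$ and (5) give
$$\operatorname{Var}\hat L_{\rm tree}\le\frac{(9C)^{s_*}(H/d)^{s_*}}m\le\frac{m^{1-\varepsilon/2+o(1)}}m\longrightarrow0. \tag{6}$$
This proves (a). ∎

### C.2 Part (b)

Since $d\le D\le(1-\varepsilon)H$, the ratio $H/d$ is bounded away from $1$. Hence $\kappa_d(H)\ge cH\log(H/d)$ and $H^r=O(\log m)$. Convexity and $\kappa_d(d)=0$ give $\kappa_d(D)\le(1-\varepsilon)\kappa_d(H)$.

With probability $1-o(1)$, no vertex of $\mathcal T_D$ has more than $D+H^{2/3}$ children. On this event there are at most $(1+o(1))H^{r-1}$ vertices of depth less than $r$. Each contributes at most $\kappa_d(D)+H^{2/3}\log(H/d)$ to $\log\rho$. Thus
$$\log\rho\le(1-\varepsilon+o(1))\log m .$$

For $g=f\rho\,\mathbf 1\{\rho\le m^{1-\varepsilon/2}\}$, a change of measure now gives $\mathbb Eg(\mathcal T_d)=L_f(D)-o(1)$. Also $0\le g\le m^{1-\varepsilon/2}$. Lemma 1 with $k=1,2$ shows that $\hat L_{\rm rw}$ has bias $o(1)$ and variance
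$$O\big(m^{-\varepsilon/2}+m^{2-\varepsilon}d^{2r+1}/n\big).$$
This tends to zero because $m^2\le n$ and $d=O(\log m)$. ∎

## Appendix D. Proofs for Section 4

**Corollary 1.** For constant $d$, equation (1) gives $H^r\log H\sim\log m$, and so $\log H\sim r^{-1}\log\log m$. If $D/d\to\infty$, then for every fixed $c>0$,
$$(cD)^{r-1}\kappa_d(cD)\sim c^rD^r\log(D/d).$$
The two conditions in item 2 therefore place $D$ a fixed factor below or above $H$, and the first implies $d^r=o(\log m)$. If $d^r/\log m\to\infty$, equation (1) gives $H\sim d$. Each claim follows from Theorems 1 and 2, with a smaller $\varepsilon$ where needed. ∎

**Corollary 2.** Split the labeled nodes into $J=\lceil m^{\varepsilon/4}\rceil$ groups of size $\lfloor m/J\rfloor$. Run Algorithm 1 with the same $\Delta$, using each group in turn as the set of roots in (3). The denominator in (6) becomes the group size, so each estimate has variance at most $m^{-\varepsilon/4+o(1)}$. It is within $m^{-\varepsilon/16}$ of its mean with probability $1-o(1)$, uniformly in $f$.

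Each estimate depends only on the balls around its own roots. As $m\le n^{1/3}$, Lemma 1 replaces all these balls by independent trees at a total cost of $o(1)$. After this replacement, the median of the $J$ estimates misses the same interval with probability at most $e^{-cJ}$. A union bound over $\mathcal F$ shows that all medians are within $o(1)$ of the corresponding $L_f(D)$. Select a loss with the smallest median.

For the converse, the error rates of any binary classifier under the labels $z$ and $1-z$ sum to one. The learner's data and the unlabeled new cohort have joint laws within $o(1)$ under $P_0$ and $P_1$. The two expected errors therefore sum to at least $1-o(1)$. ∎

**Proposition 1.** The $N$ future node losses are exchangeable and lie in $[0,1]$. Given their multiset, the first $m$ are a sample without replacement. Their average has mean $L$ and variance at most $1/(4m)$. ∎

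## Appendix E. Related Work

### E.1 Distribution Shift Estimation

Lu et al. (2024) introduced temporal generalization estimation on graphs. Their estimator observes the evolving unlabeled graph. In our model, Remark 2 and Proposition 1 describe two extremes of what such observations can provide. Garg et al. (2022) show that target accuracy is unidentifiable without assumptions on the shift.

Extrapolation to a larger sampling rate goes back to Good and Toulmin (1956), whose alternating series is the model for (2). Orlitsky et al. (2016) find a logarithmic horizon for the number of unseen species. Vinayak et al. (2019) obtain minimax rates for binomial mixtures, a scalar analogue of depth one. Chatterjee and Diaconis (2018) identify the sample size needed by importance sampling, whereas Theorem 1 applies to every estimator. Estimating kernel moments by subgraph counts, as in (3), follows Bickel et al. (2011).

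### E.2 Generalization Across Graph Sizes

Ruiz et al. (2020), Keriven et al. (2020) and Keriven and Viegas (2026) bound the change in a sufficiently regular network's output or risk across graph sizes. Böker et al. (2023) relate message passing on graphons to tree densities.

Yehudai et al. (2021) show that some networks fit small graphs and fail on unseen local patterns. In our problem the network is known and the generating model is fixed, so unseen patterns alone give no lower bound. Tahmasebi and Weber (2026) prove logarithmic minimax rates for learning size-consistent functions under source conditions. They treat independent training objects and exact transfer between sizes, rather than a density threshold for a single graph.

### E.3 Secret Sharing

Lemma 2 is a ramp secret-sharing scheme (Shamir, 1979; Blakley and Meadows, 1984) built from random linear codes, as in Chen et al. (2007). Composing such schemes along a tree follows the idea of Benaloh and Leichter (1988). Appendix B realizes this composition with independent node types and a bounded symmetric kernel, and shows that the labels stay hidden from an observer of the whole snapshot, including its absent edges.
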